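# Fully Black Box Submodular Maximization: Nearly Tight Query Bounds for an Unknown Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone continuous DR-submodular function when the constraint, like the objective, is a black box. The feasible set is a down-closed convex body in $\mathbb R^d$, accessible only through membership queries. We propose Grow-or-Shrink, an algorithm that attains a $(1-1/e-\epsilon)$-approximation with $\tilde O(d/\epsilon^2)$ membership queries and comparisons of function values. It solves no linear program and needs no Lipschitz or smoothness assumption. We then show that $\tilde\Omega(d/\epsilon^2)$ membership queries are necessary for $\epsilon\ge d^{-1/3}\ln d$, even with access to gradients. Down-closedness is essential: without it, every constant-factor approximation requires $\tilde\Omega(d^2)$ queries. We also obtain nearly matching bounds for monotone concave objectives, and extend the algorithm to submodular set functions.

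## 1 Introduction

In black-box optimization, the objective, the constraints, or both are available only through queries [1]. Chen, Zhang, Hassani and Karbasi [6] studied the maximization of a black-box monotone DR-submodular function $F$ over a convex body $\mathcal K$. For Lipschitz and smooth $F$, their algorithm reaches $(1-1/e)OPT-\epsilon$ with $O(d/\epsilon^3)$ evaluations. Later work broadened the setting and improved the dependence on $\epsilon$ [18, 19].

These algorithms rely on strong access to $\mathcal K$. They optimize linear functions over it, or ask for separating hyperplanes. We ask what the problem costs when all we can learn about $\mathcal K$ is whether a proposed point is feasible.

**Motivation:** A simulator may report that a vector of loads can be served without saying which resource limits it. Likewise, a constraint $\sum_i x_iA_i\preceq I$ with $A_i\succeq0$ can be checked by one eigenvalue computation, whereas a Frank-Wolfe step over it is a semidefinite program. Such resource constraints are *down-closed*: using less of anything preserves feasibility.

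One can always simulate the stronger oracles [11]. Lee, Sidford and Vempala [15] implement separation with $\tilde O(d)$ membership queries and linear optimization with $\tilde O(d^2)$. Vempala [23] recently proved a nearly quadratic lower bound for linear optimization over general convex bodies. So the general reduction spends about $d^2$ queries on a single Frank-Wolfe step.

Gradient methods based on separation or membership [16, 18] have cheaper steps. However, their iteration counts depend on the Lipschitz constant and on the ratio of the outer and inner radii of $\mathcal K$, which can hide further powers of $d$. To our knowledge, no subquadratic bound was known for all down-closed bodies, even for a linear objective and constant $\epsilon$.

**Our contributions:** We determine the query complexity up to logarithmic factors.

- For monotone DR-submodular $F$ and down-closed $\mathcal K$, Grow-or-Shrink achieves the ratio $1-1/e-\epsilon$ with $O(d\epsilon^{-2}\log^2(d/\epsilon))$ queries. Each query returns one bit.
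- This ratio requires $\Omega(d\epsilon^{-2}/\log d)$ membership queries for $d^{-1/3}\ln d\le\epsilon\le1/500$. The bound holds for randomized algorithms, even with polynomially many free values and gradients.
- For monotone concave $F$, the same number of queries gives the ratio $1-\epsilon$. This is nearly optimal down to $\epsilon\approx d^{-1/2}$, where the bound of [15] takes over.
- Over general convex bodies, every constant ratio requires $\Omega(d^2/\log^2d)$ membership queries.
- In the discrete setting, $\tilde O(d/\epsilon^2)$ set evaluations and membership queries suffice for the multilinear relaxation.

*Table 1: Number of queries when the constraint is given by a membership oracle. The theorems state the ranges of $\epsilon$.*

| Monotone objective | Constraint | Guarantee | Upper bound | Lower bound |
|---|---|---|---|---|
| DR-submodular | down-closed | $1-1/e-\epsilon$ | $\tilde O(d/\epsilon^2)$ [Thm 1] | $\tilde\Omega(d/\epsilon^2)$ [Thm 4] |
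| concave or linear | down-closed | $1-\epsilon$ | $\tilde O(d/\epsilon^2)$ [Thm 2] | $\tilde\Omega(\min\{d/\epsilon^2,d^2\})$ [Thm 5] |
| linear | general convex | any constant | $\tilde O(d^2)$ [15] | $\tilde\Omega(d^2)$ [Thm 5] |
| set function, $OPT\le M$ | down-closed | $(1-1/e)OPT-\epsilon M$ | $\tilde O(d/\epsilon^2)$ [Thm 3] | |

**Novelty of our work:** We never compute a gradient or a separating hyperplane. We follow a random increasing staircase and find, by binary search, the step at which it leaves $\mathcal K$ or crosses a level set of $F$. The coordinate of that step is a sample from a weighted normal vector. It costs $O(\log(d/\epsilon))$ queries, and changing this one coordinate lowers a potential by $\Omega(\epsilon^2)$ in expectation. The potential starts at $\tilde O(d)$.

For the lower bound, we spread a weak signal over many random packing constraints, so that approaching the optimum becomes a distributed estimation problem. We also hide a sparse optimum in both $F$ and $\mathcal K$. This removes the slack that the factor $1-1/e$ would otherwise give the algorithm.

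### 1.1 Further Related Work

The ratio $1-1/e$ is achieved by continuous greedy [2, 4] and cannot be improved by a constant with polynomially many value queries [17, 24]. For matroids, Terao [22] gives an algorithm with nearly linearly many queries. A recent preprint [26] attains $1-1/e-\epsilon$ from comparisons of sets, in polynomial time for fixed $\epsilon$. Another [27] proves an $\Omega(d^{4/3})$ value-query bound for deterministic algorithms that attain exactly $1-1/e$. These works do not treat a general body given by membership queries.

Several of our ingredients have precedents.

- Switching between objective steps and constraint steps goes back to Polyak [20].
- Random single-coordinate multiplicative updates were used for explicit games and packing programs in [10, 14].
- Our potential is the Bregman divergence of the logarithmic barrier, familiar from bandit learning [9].
- Random perturbation is used in [15] to recover a whole subgradient.
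- Our discrete algorithm uses the non-oblivious weights of [8, 25].
- The lower bounds use product partitions as in [21], ideas from distributed mean estimation [3, 12], and a hidden-set objective in the style of [17, 24].

## 2 Preliminaries

Vector inequalities, the operations $\vee,\wedge$, the product $x\circ z$ and the exponential $e^u$ are coordinatewise. We write $\mathbf 1_{[i]}=e_1+\dots+e_i$, with $\mathbf 1_{[0]}=0$.

**Submodular Functions.** A continuous function $F:[0,1]^d\to\mathbb R_+$ is *monotone* if $F(x)\le F(y)$ whenever $x\le y$. It is *DR-submodular* if
$$F(x+se_i)-F(x)\ge F(y+se_i)-F(y)$$
for all $x\le y$, $s\ge0$ and $i$ such that these points lie in the cube. Differentiability is not required.

Telescoping extends this inequality from $se_i$ to every nonnegative vector. Hence $F$ is concave along nonnegative directions. In particular, $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$.

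**Black-Box Constraints.** Unless stated otherwise, $\mathcal K$ is a compact convex set with nonempty interior, and $0\le z\le x\in\mathcal K$ implies $z\in\mathcal K$. We normalize so that
$$\mathcal K\subseteq[0,1]^d,\qquad e_i/2\in\mathcal K\quad\text{for all } i. \tag{1}$$
To obtain (1) from an arbitrary domain $\prod_i[0,a_i]\supseteq\mathcal K$, halve $a_i$ while $(a_i/2)e_i\notin\mathcal K$, and then rescale. If $b_i$ is the width of $\mathcal K$ in coordinate $i$, this takes $O(\sum_i\log(2a_i/b_i))$ queries. We omit this one-time cost below.

The *gauge* of $\mathcal K$ is $N(z)=\inf\{\lambda>0:z/\lambda\in\mathcal K\}$, for $z\ge0$. It is monotone, convex and positively homogeneous. We have $z\in\mathcal K$ if and only if $N(z)\le1$, and (1) gives
$$\|z\|_\infty\le N(z)\le2\|z\|_1. \tag{2}$$

**Queries and Parameters.** A membership query asks whether $z\in\mathcal K$. A comparison asks whether $F(z)\le F(z')$, and can be answered with two evaluations. Oracles are exact and we allow real arithmetic. Let $x^*$ maximize $F$ over $\mathcal K$, and let $OPT=F(x^*)$. For $\epsilon\in(0,1/2]$, our algorithms use
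$$\eta=\frac1{\lceil16/\epsilon\rceil},\qquad h=\frac{\eta^2}{d}.$$

## 3 DR-Submodular Maximization

The algorithm maintains a positive vector $x$, which may be infeasible. Suppose that $y$ is a near-optimal feasible point. If $x$ is infeasible, we would like to shrink a coordinate with $y_i/x_i<1$. If $x$ is feasible but poor, we would like to grow a coordinate with $y_i/x_i>1$. The two routines below find such coordinates on average, without knowing $y$.

The first routine applies to a monotone, positively homogeneous function $H:\mathbb R_{>0}^d\to\mathbb R_{>0}$ for which we can test whether $H(z)\le1$.

> **Cross$(H,x)$.** Draw $u$ uniformly from $[0,\eta]^d$ and $\sigma$ uniformly from $[0,h]$. Consider the increasing staircase
> $$z_{md+i}=x\circ\exp\big(u+(\sigma+mh)\mathbf 1+h\mathbf 1_{[i]}\big),\qquad m\in\mathbb Z,\quad 0\le i\le d .$$
> By binary search, find $\ell$ with $H(z_{\ell-1})\le1<H(z_\ell)$. Return the coordinate in which these two points differ.

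**Lemma 1** (Proof in Appendix A). *If $H(x)$ is known up to a factor $2d$, then Cross uses $O(\log(d/\eta))$ tests. For every $y>0$, its output $i$ satisfies*
$$\mathbb E\Big[\frac{y_i}{x_i}\Big]\le e^{3\eta}\frac{H(y)}{H(x)}\ \text{ if $H$ is convex},\qquad \mathbb E\Big[\frac{y_i}{x_i}\Big]\ge e^{-3\eta}\frac{H(y)}{H(x)}\ \text{ if $H$ is concave}.$$

For $H=N$, the tests are membership queries, and (2) supplies the estimate of $H(x)$.

The superlevel sets of a DR-submodular function need not be convex. The second routine therefore works at a random point of the segment from $0$ to $x$.

> **Gain$(x)$.** Draw $t$ uniformly from $(0,1]$, and let $\ell$ be the integer with $\ell\eta<t\le(\ell+1)\eta$. Put
> $$p_i=\ell\eta x+\eta\, x\circ\mathbf 1_{[i]},\qquad 0\le i\le d.$$
> By binary search, return the least $i\ge1$ with $F(p_i)\ge F(tx)$.

Such an index exists because $p_d\ge tx$. The search takes $O(\log 2d)$ comparisons.

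**Lemma 2** (Proof in Appendix B). *Let $F$ be monotone and DR-submodular. Let $x,y\in[0,1]^d$ with $x>0$ and $F(y)>0$. If $F(x)\le(1-e^{-\Lambda})F(y)$ for some $\Lambda>0$, then the output of Gain$(x)$ satisfies*
$$\mathbb E\Big[\frac{y_i}{x_i}\Big]\ge\frac{(1-\eta)^2}{\Lambda}-2\eta .$$

As $\eta\to0$, the right side exceeds $1$ exactly when $\Lambda<1$. This is the source of the ratio $1-1/e$.

> **Algorithm 1: Grow-or-Shrink**
>
> 1. Set $x\leftarrow\mathbf 1$ and $\hat x\leftarrow0$.
> 2. Repeat $T=\lceil4d\eta^{-2}\ln(2d/\eta)\rceil$ times:
>    - If $x\in\mathcal K$, replace $\hat x$ by the better of $\hat x$ and $x$, draw $i\leftarrow$ Gain$(x)$, and set $x_i\leftarrow x_i/(1-\eta)$.
>    - Otherwise, draw $i\leftarrow$ Cross$(N,x)$ and set $x_i\leftarrow x_i/(1+\eta)$.
> 3. Output $\hat x$.

**Theorem 1** (Proof in Appendix C). *Let $F$ be monotone and DR-submodular. Algorithm 1 makes $O(d\epsilon^{-2}\log^2(d/\epsilon))$ membership queries and comparisons. Its output is feasible, and with probability at least $3/4$,*
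$$F(\hat x)\ge(1-1/e-\epsilon)\,OPT .$$

**Remark 1.** The algorithm compares $F$ only at feasible points. Taking the best of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$. If each answer is flipped independently with probability at most $1/3$, majority voting handles the noise at the cost of another logarithmic factor.

For concave $F$, the superlevel sets are convex and Cross can replace Gain. Define
$$H_x(z)=\sup\{\lambda>0: F((z/\lambda)\wedge\mathbf 1)>F(x)\}. \tag{3}$$
We show in Appendix C that if $x$ is feasible and not optimal, then $H_x(x)=1$, and testing $H_x(z)\le1$ is the comparison $F(z\wedge\mathbf 1)\le F(x)$. If $x$ is optimal, the search may return any index.

**Theorem 2** (Proof in Appendix C). *Let $F:[0,1]^d\to\mathbb R_+$ be continuous, monotone and concave. Replace Gain$(x)$ by Cross$(H_x,x)$ in Algorithm 1. The query bound of Theorem 1 still holds, and $F(\hat x)\ge(1-\epsilon)OPT$ with probability at least $3/4$.*

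## 4 Discrete Submodular Maximization

Let $f:2^{[d]}\to\mathbb R_+$ be monotone and submodular. Its multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each $i$ independently with probability $x_i$. In this section,
$$OPT=\max\{f(S):\mathbf 1_S\in\mathcal K\},$$
and we are given a value oracle for $f$ and a positive bound $M\ge OPT$.

We cannot compare values of $F$ exactly, so we replace the staircase by a random chain of sets.

> **Set-Gain$(x)$.** Draw independent arrival times $t_i$ uniformly from $[0,1/x_i]$, and let $R_t=\{i:t_i\le t\}$. Draw $\lambda$ uniformly from $(0,M]$. If $f(\emptyset)<\lambda\le f(R_1)$, find by binary search the element $i$ whose arrival first makes $f(R_t)\ge\lambda$, and return it with probability $e^{t_i-1}$. In all other cases return nothing.

> **Algorithm 2: Discrete Grow-or-Shrink**
>
> 1. Run the updates of Algorithm 1 with Set-Gain in place of Gain, without maintaining $\hat x$. Leave $x$ unchanged when nothing is returned.
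> 2. Stop once $T'=\lceil d\eta^{-2}\ln(2d/\eta)\rceil$ iterations have started at a feasible point.
> 3. Output one of these $T'$ points, chosen uniformly at random.

**Theorem 3** (Proof in Appendix D). *Algorithm 2 makes $O(d\epsilon^{-2}\log^2(d/\epsilon))$ evaluations of $f$ and membership queries in expectation. Its output $\hat x\in\mathcal K$ satisfies*
$$\mathbb E[F(\hat x)]\ge(1-1/e)\,OPT-\epsilon M .$$

**Remark 2.** The output can be passed to any rounding scheme available for $\mathcal K$ [4, 5]. For matroid polytopes, rounding is lossless, and the corresponding bound in [6] is $O(d^5/\epsilon^5)$ evaluations. Nearly linear bounds are already known for matroids [22]. The point of Theorem 3 is that $\mathcal K$ may be any down-closed body, known only through membership.

## 5 Lower Bounds

In this section an algorithm may be randomized, and must meet its guarantee with probability at least $2/3$ on every instance. Query counts are worst case. Below, $c>0$ is an absolute constant and $d$ is sufficiently large.

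**Theorem 4** (Proof in Appendix F). *Let $d^{-1/3}\ln d\le\epsilon\le1/500$. Suppose an algorithm achieves the ratio $1-1/e-\epsilon$ for monotone DR-submodular functions with Lipschitz gradient, over down-closed convex bodies satisfying (1). Suppose also that it makes at most $\exp(d^{1/4})$ value and gradient queries. Then it makes at least*
$$\frac{c\,d}{\epsilon^2\ln d}$$
*membership queries.*

Thus, in this range of $\epsilon$, Theorem 1 is optimal up to a factor $O(\log^3d)$.

**Theorem 5** (Proof in Appendix G). *Consider maximizing a known linear function with nonnegative coefficients.*

*(a) For $\epsilon\le1/500$, achieving the ratio $1-\epsilon$ over down-closed convex bodies satisfying (1) requires $c\min\{d/\epsilon^2,\,d^2/\ln d\}/\ln d$ membership queries.*

*(b) For each fixed $\alpha\in(0,1]$, achieving the ratio $\alpha$ over general convex bodies in $[0,1]^d$ requires $\Omega(d^2/\ln^2d)$ membership queries. This holds even if the body contains a known cube of side $1/(2d)$.*

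Part (a) shows that the nearly quadratic barrier of [23] already appears for packing polytopes at accuracy about $d^{-1/2}$.

All three bounds come from one estimation problem. Let $n^{-1/2}\le\gamma\le1/5$ and $J=n^2$. Draw $\theta$ uniformly from $\{\pm1\}^n$. Given $\theta$, draw rows $a_1,\dots,a_J\in\{\pm1\}^n$ with independent entries such that $\mathbb E[a_{ji}\mid\theta]=\gamma\theta_i$. A *row test* chooses $z\in\mathbb R^n$ and $b\in\mathbb R$, and learns whether $\langle a_j,z\rangle\ge b$ for all $j$.

**Lemma 3** (Proof in Appendix E). *If a procedure makes at most $Q$ adaptive row tests and outputs $w\in[-1,1]^n$, then*
$$\mathbb E\langle\theta,w\rangle\le6\gamma\sqrt{nQ\ln(J+1)} .$$

In our instances, a membership query is a row test, and every good feasible point that the algorithm can find is correlated with $\theta$.

## 6 Conclusion

With a black-box objective and a black-box down-closed constraint, a $(1-1/e-\epsilon)$-approximation costs $\tilde\Theta(d/\epsilon^2)$ queries for $d^{-1/3}\ln d\le\epsilon\le1/500$. At constant accuracy, the whole problem is cheaper by a factor of nearly $d$ than one Frank-Wolfe step under the general reduction.

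Two questions remain open. The first is the complexity of DR-submodular maximization for $\epsilon$ below $d^{-1/3}$. The second is whether nearly linearly many membership queries can attain the optimal non-monotone ratio of [7].

## A Proof of Lemma 1

Monotonicity and homogeneity give
$$e^{mh}H(x)\le H(z_{md})\le e^{mh+2\eta}H(x).$$
So the crossing lies in a known range of $O(d\ln(2d)/h)$ steps. This proves the bound on the number of tests.

Let $\psi(u)=\ln H(x\circ e^u)$. This function is monotone and satisfies $\psi(u+s\mathbf 1)=\psi(u)+s$. It is therefore Lipschitz. Put $\psi_i=\psi(u+h\mathbf 1_{[i]})$, so that $\psi_0\le\dots\le\psi_d=\psi_0+h$.

The routine returns $i$ exactly when $\sigma+mh\in(-\psi_i,-\psi_{i-1}]$ for some integer $m$. Given $u$, this has probability $(\psi_i-\psi_{i-1})/h$. By Fubini's theorem, the probability of returning $i$ is
$$q_i=\frac1h\int_0^h\eta^{-d}\int_{[0,\eta]^d}\partial_i\psi\big(u+h\mathbf 1_{[i-1]}+se_i\big)\,du\,ds .$$
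Each shifted cube in this integral contains $[h,\eta]^d$ and is contained in $[0,\eta+h]^d$. Since $\partial_i\psi\ge0$,
$$\eta^{-d}\int_{[h,\eta]^d}\partial_i\psi\ \le\ q_i\ \le\ \eta^{-d}\int_{[0,\eta+h]^d}\partial_i\psi . \tag{4}$$
For almost every $u$, writing $z=x\circ e^u$, we have
$$\sum_i\frac{y_i}{x_i}\,\partial_i\psi(u)=\frac{\sum_ie^{u_i}y_i\,\partial_iH(z)}{H(z)}. \tag{5}$$

If $H$ is convex, then $H(z+ty)\le H(z)+tH(y)$ for $t>0$, so $\langle\nabla H(z),y\rangle\le H(y)$. On the outer cube, $H(z)\ge H(x)$, and (5) is at most $e^{\eta+h}H(y)/H(x)$. Now use (4) and $(1+h/\eta)^d\le e^\eta$.

If $H$ is concave, then $\langle\nabla H(z),y\rangle\ge H(y)$. On the inner cube, $H(z)\le e^\eta H(x)$, and (5) is at least $e^{-\eta}H(y)/H(x)$. Now use (4) and $(1-h/\eta)^d\ge1-\eta\ge e^{-2\eta}$. ∎

## B Proof of Lemma 2

Let $L=1/\eta$ and $G(t)=F(tx)$. The function $G$ is continuous, nondecreasing and concave. Define
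$$D_\ell=G(\ell\eta)-G((\ell-1)\eta),\qquad B_\ell=F(y)-G(\ell\eta).$$
Then $D_1\ge\dots\ge D_L\ge0$ and $F(y)\ge B_0\ge\dots\ge B_L\ge e^{-\Lambda}F(y)>0$.

Condition on a value $\ell\in\{1,\dots,L-1\}$, and put $c_i=F(p_i)-F(p_{i-1})$. The points $p_i\le p_d$ have the same $i$th coordinate. For $s\ge0$ with $p_d+se_i$ in the cube, diminishing returns and concavity along $e_i$ give
$$F(p_d+se_i)-F(p_d)\le F(p_i+se_i)-F(p_i)\le \frac{s\,c_i}{\eta x_i}.$$
Raising the coordinates of $p_d$ one at a time to those of $p_d\vee y$, we obtain
$$B_{\ell+1}\le F(p_d\vee y)-F(p_d)\le\sum_i\frac{y_ic_i}{\eta x_i}. \tag{6}$$
In particular, $D_\ell\ge D_{\ell+1}=\sum_ic_i>0$.

The routine returns $i$ whenever $G(t)\in(F(p_{i-1}),F(p_i)]$. On $[\ell\eta,(\ell+1)\eta]$, the function $G$ rises from $F(p_0)$ to $F(p_d)$ with slope at most $D_\ell/\eta$. The set of such $t$ therefore has length at least $\eta c_i/D_\ell$. Thus $\Pr(i\mid\ell)\ge c_i/D_\ell$, and (6) yields
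$$\mathbb E\Big[\frac{y_i}{x_i}\,\Big|\,\ell\Big]\ge\eta\frac{B_{\ell+1}}{D_\ell}\ge\eta\Big(\frac{B_{\ell-1}}{D_\ell}-2\Big).$$
Moreover,
$$\sum_{\ell=1}^{L-1}\frac{D_\ell}{B_{\ell-1}}\le\sum_{\ell=1}^{L-1}\ln\frac{B_{\ell-1}}{B_\ell}\le\Lambda .$$
By Cauchy–Schwarz, $\sum_{\ell=1}^{L-1}B_{\ell-1}/D_\ell\ge(L-1)^2/\Lambda$. Each value of $\ell$ has probability $\eta$, and $\ell=0$ contributes a nonnegative amount. Hence
$$\mathbb E\Big[\frac{y_i}{x_i}\Big]\ge\eta^2\Big(\frac{(L-1)^2}{\Lambda}-2(L-1)\Big)\ge\frac{(1-\eta)^2}{\Lambda}-2\eta.\qquad∎$$

## C Proofs of Theorems 1 and 2

Each iteration makes $O(\log(d/\eta))$ queries, which gives the query bounds. The output is always feasible. We may assume $OPT>0$.

Note that $\eta\le\epsilon/16\le1/32$. Define
$$y=(1-7\eta)x^*+\frac{\eta}{2d}\mathbf 1 .$$
By (2), $N(y)\le1-6\eta$. Also $F(y)\ge(1-7\eta)OPT\ge(1-\epsilon/2)OPT$. We use the potential
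$$\Phi_y(x)=\sum_i\Big(\frac{y_i}{x_i}-1-\ln\frac{y_i}{x_i}\Big).$$
It is nonnegative, and $\Phi_y(\mathbf 1)\le d\ln(2d/\eta)$. Updating coordinate $i$ changes it by
$$\Delta\Phi_y=\begin{cases}\ \ \eta\,y_i/x_i-\ln(1+\eta)&\text{if the coordinate shrinks},\\ -\eta\,y_i/x_i-\ln(1-\eta)&\text{if the coordinate grows}.\end{cases} \tag{7}$$
Call $x$ *good* if it is feasible and meets the guarantee of the theorem being proved. We show that $\mathbb E[\Delta\Phi_y\mid x]\le-\eta^2$ whenever $x$ is not good.

**Infeasible points.** Here $N(x)>1$. Lemma 1 gives $\mathbb E[y_i/x_i]\le e^{3\eta}(1-6\eta)\le1-2\eta$. Therefore
$$\mathbb E[\Delta\Phi_y\mid x]\le\eta(1-2\eta)-\eta+\eta^2/2\le-\eta^2. \tag{8}$$

At feasible points, since $-\ln(1-\eta)\le\eta+\eta^2$, it suffices to prove
$$\mathbb E[y_i/x_i]\ge1+2\eta. \tag{9}$$

**Feasible points in Theorem 1.** For $\epsilon\le1/2$ we have $e^{\epsilon-1}\le1/e+\epsilon/2$. If $x$ is not good, then
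$$F(x)<(1-1/e-\epsilon)OPT\le(1-1/e-\epsilon/2)F(y)\le(1-e^{-(1-\epsilon)})F(y).$$
Lemma 2 with $\Lambda=1-\epsilon$ gives
$$\mathbb E[y_i/x_i]\ge(1-2\eta)(1+\epsilon)-2\eta\ge1+\epsilon-5\eta,$$
which implies (9).

**Feasible points in Theorem 2.** Suppose $F(x)<OPT$. The function $z\mapsto F(z\wedge\mathbf 1)$ is continuous, monotone and concave. Hence
$$U=\{z>0:F(z\wedge\mathbf 1)>F(x)\}$$
is open, convex and closed under increasing coordinates. It contains every $z\ge\mathbf 1$ and no $z\le x$.

It follows that $H_x$ in (3) is finite, positive, monotone and homogeneous, and that $H_x(z)>1$ exactly when $z\in U$. If $z/\lambda$ and $z'/\lambda'$ lie in $U$, so does $(z+z')/(\lambda+\lambda')$. Thus $H_x$ is superadditive, and hence concave.

For every $\delta>0$, the point $(1+\delta)x$ dominates $(1-\lambda)x+\lambda x^*$ for small $\lambda>0$, and so lies in $U$. Since $x\notin U$, we get $H_x(x)=1$.

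If $x$ is not good, then
$$F(e^{-5\eta}y)\ge(1-12\eta)OPT\ge(1-\epsilon)OPT>F(x).$$
So $H_x(y)\ge e^{5\eta}$, and Lemma 1 gives $\mathbb E[y_i/x_i]\ge e^{2\eta}$. This implies (9).

**Stopping.** Let $\tau$ be the number of iterations completed before the first good iterate appears. Summing the expected changes and using $\Phi_y\ge0$, we get
$$\eta^2\,\mathbb E[\min\{\tau,T\}]\le d\ln(2d/\eta)\le\eta^2T/4 .$$
Thus $\Pr(\tau\ge T)\le1/4$. If $\tau<T$, the algorithm examines a good point, and its output is at least as good. ∎

## D Proof of Theorem 3

The function $f_M=\min\{f,M\}$ is monotone and submodular. Its multilinear extension $F_M$ is monotone and DR-submodular, and $F_M\le F$. Let $x^*$ be the indicator of an optimal set, so that $F_M(x^*)=OPT$. Define $y$ as in Appendix C. Then $F_M(y)\ge(1-7\eta)OPT$.

**Number of iterations.** Let $y'=\mathbf 1/(8d)$. Then $N(y')\le1/4$ and $\Phi_{y'}(\mathbf 1)\le d\ln(8d)$. By (7) and Lemma 1, the expected change in $\Phi_{y'}$ at an infeasible point is at most
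$$\eta e^{3\eta}/4-\ln(1+\eta)\le-\eta/2 .$$
At a feasible point the change is at most $2\eta$. So the expected number of infeasible iterations is at most $4T'+2d\ln(8d)/\eta=O(T')$. This proves the query bound.

**Value.** Let $q_i$ be the probability that Set-Gain$(x)$ returns $i$. The time $t_i$ has density $x_i$ on $[0,1]$. Given all arrival times, the level $\lambda$ is crossed at the arrival of $i$ with probability $(f_M(R_{t_i})-f_M(R_{t_i}\setminus\{i\}))/M$. Therefore
$$q_i=\frac{x_i}{M}\int_0^1e^{t-1}\,\partial_iF_M(tx)\,dt .$$
Put $G(t)=F_M(tx)$. Monotonicity and diminishing returns give $\langle\nabla F_M(tx),y\rangle\ge F_M(y)-G(t)$. As in [25], it follows that
$$M\sum_iq_i\Big(\frac{y_i}{x_i}-1\Big)\ge\int_0^1e^{t-1}\big(F_M(y)-G(t)-G'(t)\big)\,dt\ge(1-1/e)F_M(y)-F_M(x).$$
By (7), at every feasible point,
$$\mathbb E[\Delta\Phi_y\mid x]\le-\frac\eta M\big((1-1/e)F_M(y)-F_M(x)\big)+\eta^2 .$$
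At infeasible points the expected change is negative, by (8).

Sum these inequalities up to a finite time, use $\Phi_y\ge0$, and let the time tend to infinity. The limit is justified because there are only $T'$ feasible iterations, each contributing a bounded term. We obtain
$$(1-1/e)F_M(y)-\mathbb E[F_M(\hat x)]\le M\Big(\frac{d\ln(2d/\eta)}{\eta T'}+\eta\Big)\le2\eta M .$$
Hence $\mathbb E[F(\hat x)]\ge(1-1/e)OPT-9\eta M$, and $9\eta\le\epsilon$. ∎

## E Proof of Lemma 3

By averaging, we may assume that the procedure is deterministic. We strengthen each test so that it also reveals the least violated index $j$, if there is one. There are then at most $(J+1)^Q$ transcripts. The matrices consistent with a transcript form a product set $A_1\times\dots\times A_J$, with one factor for each row. These product sets partition the set of all matrices.

Fix $\theta$. Let $\nu_\theta$ be the law of one row and $P_\theta$ the law of the transcript. Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Direct calculation gives
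$$\frac{\nu_{\theta^i}(a)}{\nu_\theta(a)}=1-\frac{2\gamma\theta_i}{1-\gamma^2}\,(a_i-\gamma\theta_i).$$
For a given transcript, define $m_j=\mathbb E_{\nu_\theta}[a-\gamma\theta\mid a\in A_j]$ and
$$r_{ij}=\frac{\nu_{\theta^i}(A_j)}{\nu_\theta(A_j)}-1=-\frac{2\gamma\theta_i}{1-\gamma^2}\,m_{ji}.$$
Then $|r_{ij}|\le2\gamma/(1-\gamma)\le1/2$. Let $V_i=\mathbb E_{P_\theta}\sum_jr_{ij}^2$.

**The sum of the $V_i$ is small.** By Jensen's inequality and Hoeffding's lemma,
$$e^{\|m_j\|_2^2}\le\mathbb E_{\nu_\theta}\big[e^{\langle m_j,a-\gamma\theta\rangle}\mid a\in A_j\big]\le\frac{e^{\|m_j\|_2^2/2}}{\nu_\theta(A_j)} .$$
So $\|m_j\|_2^2\le2\ln(1/\nu_\theta(A_j))$, and $\sum_ir_{ij}^2\le9\gamma^2\ln(1/\nu_\theta(A_j))$. The transcript has probability $\prod_j\nu_\theta(A_j)$, and its entropy is at most $Q\ln(J+1)$. Summing over $j$ and taking expectations yields
$$\sum_iV_i\le9\gamma^2Q\ln(J+1). \tag{10}$$

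**The quantity $V_i$ controls the effect of flipping $\theta_i$.** For every $S\subseteq[J]$,
$$\mathbb E_{P_\theta}\prod_{j\in S}(1+r_{ij})=1 .$$
Indeed, the left side is the total probability of all transcripts when the rows in $S$ have law $\nu_{\theta^i}$ and the others have law $\nu_\theta$. Taking $|S|=1$ and $|S|=2$ shows that $r_{i1},\dots,r_{iJ}$ have mean zero and are pairwise orthogonal. Hence $\mathbb E_{P_\theta}(\sum_jr_{ij})^2=V_i$.

Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, the likelihood ratio of a transcript satisfies
$$\frac{P_{\theta^i}}{P_\theta}=\prod_j(1+r_{ij})\ge1+\sum_jr_{ij}-\sum_jr_{ij}^2 .$$
Consequently
$$\mathrm{TV}(P_\theta,P_{\theta^i})=\mathbb E_{P_\theta}\Big(1-\frac{P_{\theta^i}}{P_\theta}\Big)_+\le\sqrt{V_i}+V_i .$$
Total variation is also at most $1$, so it is at most $2\sqrt{V_i}$.

Finally, pairing $\theta$ with $\theta^i$ and using $|w_i|\le1$ gives $\mathbb E[\theta_iw_i]\le\mathbb E_\theta\mathrm{TV}(P_\theta,P_{\theta^i})$. Sum over $i$, and apply Cauchy–Schwarz and (10). ∎

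We use the lemma in the following form. Let $\bar a=\frac1J\sum_ja_j$, and let $\mathcal E$ be the event
$$\|\bar a-\gamma\theta\|_\infty\le\gamma n^{-1/4}.$$
By Hoeffding's inequality, $\Pr(\mathcal E^c)\le2ne^{-\sqrt n/2}$.

**Lemma 4.** *Fix $\kappa>0$ and let $n$ be sufficiently large. Suppose a procedure makes at most $Q$ row tests and, with probability at least $1/2$, declares success and outputs some $w\in[-1,1]^n$. Suppose that $\langle\theta,w\rangle\ge\kappa n$ whenever it declares success and $\mathcal E$ holds. Then*
$$Q\ge\frac{\kappa^2n}{576\,\gamma^2\ln(J+1)} .$$

*Proof.* Output $w=0$ when success is not declared. Then
$$\mathbb E\langle\theta,w\rangle\ge\kappa n\big(1/2-\Pr(\mathcal E^c)\big)-n\Pr(\mathcal E^c)\ge\kappa n/4 .$$
Now apply Lemma 3. ∎

## F Proof of Theorem 4

We take $d=2n$. For odd $d$, add a coordinate that affects neither the objective nor the other constraints. We may assume that the algorithm makes $Q\le d^2$ membership queries, since otherwise there is nothing to prove.

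Index the coordinates by $(i,+)$ and $(i,-)$ for $i\in[n]$, and write $z(x)_i=x_{i,+}-x_{i,-}$. Set
$$\gamma=100\epsilon,\qquad k=\Big\lfloor\frac{\epsilon n}{4\ln(1/\epsilon)}\Big\rfloor,\qquad r=\epsilon k,\qquad s=\Big\lfloor\frac{\epsilon n}4\Big\rfloor .$$
For large $d$, the assumptions on $\epsilon$ give
$$n^{-1/2}\le\gamma\le\frac15,\qquad r\ge d^{1/3},\qquad\gamma^2k\ge\ln^2d,\qquad\frac rs\le\frac{5k}n. \tag{11}$$
Draw $\theta,a_1,\dots,a_J$ as in Section 5. Independently, draw a uniformly random set $I\subseteq[n]$ of size $k$. The hidden set is $O=\{(i,\theta_i):i\in I\}$.

**The constraint.** Let $\mathcal K_0$ consist of all $x\in[0,1]^d$ such that
$$\|x\|_1-\langle a_j,z(x)\rangle\le(1-\gamma/2)k\qquad\text{for all } j, \tag{12}$$
$$x(S)\le r\qquad\text{for all sets $S$ of $s$ coordinates}. \tag{13}$$
Here $x(S)$ is the sum of the coordinates in $S$. Define $\mathcal K_O$ in the same way, but impose (13) only when $|S\cap O|\le r$.

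All coefficients in these inequalities lie in $\{0,1,2\}$. Both sets are therefore down-closed polytopes, and both satisfy (1).

The point $\mathbf 1_O$ satisfies every inequality (13) that is kept in $\mathcal K_O$. It satisfies (12) if $\sum_{i\in I}\theta_ia_{ji}\ge\gamma k/2$ for all $j$. By Hoeffding's inequality and (11),
$$\Pr(\mathbf 1_O\notin\mathcal K_O)\le Je^{-\gamma^2k/8}=o(1). \tag{14}$$

**The objective.** On $[0,1]$, define
$$\varphi(u)=\begin{cases}e^{-u},&u\le\epsilon,\\ e^{-\epsilon}(1+\epsilon-u),&u\ge\epsilon,\end{cases}\qquad
\rho(t)=\begin{cases}3\epsilon/2,&t\le\epsilon,\\ 3\epsilon/2+(t-\epsilon)^2/(2\epsilon),&\epsilon\le t\le2\epsilon,\\ t,&t\ge2\epsilon.\end{cases}$$
Both functions are convex and have Lipschitz derivatives. The function $\varphi$ is positive and decreasing, with $\varphi(u)\le e^{-u}$. The function $\rho$ is nondecreasing, with $t\le\rho(t)\le1$.

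Write $u=x(O)/k$ and $v=\|x\|_1/k-u$, and set
$$F_O(x)=1-\rho\big(\varphi(u)e^{-v}\big),\qquad F_0(x)=1-\rho\big(e^{-\|x\|_1/k}\big).$$
The derivatives of $F_O$ with respect to $u$ and $v$ are
$$\rho'\big(\varphi(u)e^{-v}\big)\,(-\varphi'(u))\,e^{-v}\qquad\text{and}\qquad\rho'\big(\varphi(u)e^{-v}\big)\,\varphi(u)\,e^{-v}.$$
Each is a product of nonnegative factors that are nonincreasing in $u$ and $v$. So $F_O$ is nonnegative, monotone and DR-submodular, with Lipschitz gradient. Since $\varphi(1)\le\epsilon$, we have $F_O(\mathbf 1_O)=1-3\epsilon/2$.

**The set $O$ stays hidden.** Let $S_x$ be the set of the $s$ largest coordinates of $x$, with ties broken by index. Call $x$ *typical* if both of the following hold:

1. $|S_x\cap O|\le r$;
2. $x(O)\le r$ or $\|x\|_1\ge k\ln(1/\epsilon)$.

Under the first condition, $x\in\mathcal K_O$ if and only if $x\in\mathcal K_0$. Under the second, $F_O$ and $F_0$ have the same value and gradient at $x$. Indeed, either $u\le\epsilon$, or both arguments of $\rho$ are at most $\epsilon$.

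Fix $\theta$ and $x$. Then $\mathbb E_I|S_x\cap O|\le sk/n\le r/4$. If $\|x\|_1<k\ln(1/\epsilon)$, then also $\mathbb E_I[x(O)]\le r/4$. Each of these quantities is a sum $X$ of numbers in $[0,1]$ sampled without replacement. The Chernoff bound $\Pr(X\ge r)\le(e\,\mathbb EX/r)^r$ holds for such sums [13, Theorem 4]. So $x$ fails to be typical with probability at most $2(e/4)^r$.

Run the algorithm on $(F_0,\mathcal K_0)$. This run, together with $\theta$, is independent of $I$. By (11) and a union bound, all its query points and its output are typical with probability $1-o(1)$. On that event, the run coincides with the run on $(F_O,\mathcal K_O)$ that uses the same random choices.

Combine this with (14) and the guarantee of the algorithm. With probability at least $2/3-o(1)\ge1/2$, the output $x$ on $(F_0,\mathcal K_0)$ lies in $\mathcal K_0$ and satisfies
$$1-e^{-\|x\|_1/k}\ge F_0(x)\ge(1-1/e-\epsilon)(1-3\epsilon/2)\ge1-1/e-2\epsilon .$$
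In that case,
$$x\in\mathcal K_0\qquad\text{and}\qquad\|x\|_1\ge(1-6\epsilon)k. \tag{15}$$

**Reduction to estimation.** The function $F_0$ and the inequalities (13) do not depend on the hidden data, and (12) is one row test. So we can simulate the run on $(F_0,\mathcal K_0)$ and check (15) with $Q+1$ row tests. Declare success if (15) holds.

Suppose success is declared. By (13), the coordinates in $S_x$ sum to at most $r$, and every other coordinate is at most $r/s$. Also $\|x\|_1\le2nr/s\le10k$. Let $x'$ be $x$ with the coordinates in $S_x$ set to zero, and output
$$w=(s/r)\,z(x')\in[-1,1]^n .$$
Averaging (12) over $j$ and using (15) gives
$$\langle\bar a,z(x)\rangle\ge(\gamma/2-6\epsilon)k\ge0.4\gamma k .$$
On $\mathcal E$, it follows that $\langle\theta,z(x)\rangle\ge0.4k-10kn^{-1/4}\ge0.3k$. Therefore
$$\langle\theta,w\rangle\ge\frac sr\,(0.3k-r)\ge\frac n{5k}\cdot0.2k=\frac n{25}.$$
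Lemma 4 now gives $Q+1=\Omega(n/(\gamma^2\ln n))=\Omega(d/(\epsilon^2\ln d))$. ∎

## G Proof of Theorem 5

In both parts we will have $\gamma^2n\ge100\ln n$. By Hoeffding's inequality, with probability at least $1-Je^{-\gamma^2n/8}=1-o(1)$,
$$\langle a_j,\theta\rangle\ge\gamma n/2\qquad\text{for all } j. \tag{16}$$

**(a)** Decreasing $\epsilon$ only makes the problem harder, so we may assume $\epsilon\ge\sqrt{\ln d/d}$. Use the coordinates of Appendix F, with $\gamma=100\epsilon$. The objective is $\|x\|_1$, and the constraint is the down-closed polytope
$$\mathcal K=\big\{x\in[0,1]^{2n}:\ \|x\|_1-\langle a_j,z(x)\rangle\le(1-\gamma/2)n\ \text{ for all } j\big\}.$$
Under (16), the indicator of $\{(i,\theta_i):i\in[n]\}$ is feasible, so $OPT\ge n$.

Each membership query is a row test. Use one more test to check the output $x$, and declare success if $x\in\mathcal K$ and $\|x\|_1\ge(1-\epsilon)n$. This happens with probability at least $1/2$. On success, output $w=z(x)$.

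Averaging the constraints gives $\langle\bar a,w\rangle\ge(\gamma/2-\epsilon)n$. On $\mathcal E$, we get $\langle\theta,w\rangle\ge0.49n-n^{3/4}\ge n/4$. Lemma 4 gives the claimed bound.

**(b)** Let $n=d-1$ and $\gamma=10\sqrt{\ln n/n}$. The objective is $x_0$, and the constraint is
$$\mathcal K=\big\{(x_0,x)\in[0,1]^{n+1}:\ \langle a_j,2x-\mathbf 1\rangle\ge\gamma nx_0/2-1\ \text{ for all } j\big\}.$$
This set always contains the cube given by $0\le x_0\le1/(2n)$ and $\|x-\frac12\mathbf 1\|_\infty\le1/(4n)$. Under (16), it contains $(1,(\mathbf 1+\theta)/2)$, so $OPT=1$.

Again each membership query is a row test. Declare success if the output is feasible and $x_0\ge\alpha$, which happens with probability at least $1/2$. On success, output $w=2x-\mathbf 1$. On $\mathcal E$,
$$\langle\theta,w\rangle\ge\alpha n/2-1/\gamma-n^{3/4}\ge\alpha n/4 .$$
By Lemma 4, the number of queries is $\Omega(\alpha^2n/(\gamma^2\ln n))=\Omega(\alpha^2d^2/\ln^2d)$. ∎
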